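# Forgetting and False Records in Simulated Annealing with Noisy Energy Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only noisy energy differences are available, the best state visited by simulated annealing can be estimated by minimizing the running sum of the accepted measurements. Gelfand and Mitter (Ref. 1) observed that an early error may spoil this estimate forever. They justified it only after a late restart, for errors with summable standard deviations. We ask when the estimate corrects itself.

Let the errors be Gaussian with standard deviations $\sigma_k$, and let the temperatures $T_k$ and the ratios $\sigma_k/T_k$ decrease to zero. If the chain converges in probability to the global minima, then the estimate does so iff the sum of $\sigma_k^2/T_k$ over the jumps of the chain diverges with probability one. Thus, the noise must not be too small. For symmetric proposals, $T_k=c/\log(k+1)$ with $c$ above the critical depth, and $\sigma_k=\kappa k^{-a}$ with $a>0$, the estimate is eventually optimal with probability one iff $a_-<a\le a_+$, for two explicit exponents. The restarted estimate is consistent iff $a>a_-$. Here $a_-<1/2$, whereas the earlier condition requires $a>1$. When $a_->0$, we also find the critical constant on the scale $\sigma_k\asymp T_kk^{-a_-}$.

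**Key Words.** Simulated annealing, noisy measurements, best state visited, selection bias, Markov chains.

## 1. Introduction

Simulated annealing (Ref. 2) is a randomized method for minimizing an energy $U$ on a finite set $\Sigma$. It typically keeps leaving the set $S$ of global minima, so one reports the best state visited rather than the last one. With exact energies, this report is permanently correct after the first visit to $S$. With noisy energies, identifying the best state becomes a separate problem.

We use the model of Gelfand and Mitter (Ref. 1). Let $Q=[q_{ij}]$ be an irreducible stochastic matrix on $\Sigma$. In state $Y_k=i$, a candidate $j$ is drawn with probability $q_{ij}$. The difference $U(j)-U(i)$ is measured with an error $W_k\sim N(0,\sigma_k^2)$, independent of the candidate and of the past. The candidate is accepted with probability

$$\min\{1,\exp(-[U(j)-U(i)+W_k]/T_k)\}; \tag{1}$$

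otherwise, the chain stays at $i$. Adding the measurements of the moves made gives, up to an additive constant,

$$L_k=U(Y_k)+M_k,\qquad M_k=\sum_{l<k}W_l1_{\{Y_{l+1}\ne Y_l\}}. \tag{2}$$

Call $k$ a *record* if $L_k<L_l$ for all $l<k$, and a *false record* if also $Y_k\notin S$. The *tracker* $y_k$ is the state at the last record up to time $k$. The *restarted tracker* $y_{n,k}$ is defined in the same way from $L_n,\dots,L_k$. Either one requires storing only one extra state and one number. Consider the properties

$$\lim_{n\to\infty}P\{y_{n,k}\in S,\ \forall k\ge n\}=1, \tag{3}$$

$$\lim_{k\to\infty}P\{y_k\in S\}=1, \tag{4}$$

$$P\{y_k\in S\text{ for all large }k\}=1. \tag{5}$$

Gelfand and Mitter showed that $\{M_k\}$ is a supermartingale. They deduced (3) when $P\{Y_k\in S\}\to1$ and $\sum\sigma_k<\infty$ (Ref. 1, Proposition 4.1), and they noted that early errors can destroy (4) and (5).

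Later work extended the convergence theory of the chain to other noise laws and supplied rates (Refs. 3 and 4). The bias that noise introduces into (1) is also well known (Ref. 5). Almost surely convergent estimators have been obtained by keeping sample means or visit counts for individual states (Refs. 6–8) and, in blind random search, by comparing every candidate directly with the incumbent (Ref. 9). To our knowledge, the condition $\sum\sigma_k<\infty$ for (3) has not been improved, and no condition for (4) or (5) has been given.

Here we determine when the tracker recovers without a restart. A move is accepted more readily when its error is negative, so $M_k$ drifts downward. Given enough jumps, this drift erases every old record. However, during a long stay in a nonoptimal well, the accumulated error can exceed the energy of the well and create a new false record. The first effect puts a lower bound on the noise, and the second puts an upper bound on it. In the four-state Example 4.1, with $\sigma_k=k^{-a}$, property (5) holds exactly when $1/8<a\le1/4$.

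Section 2 describes the law of an accepted error. Section 3 characterizes (4) for monotone schedules with $\sigma_k=o(T_k)$. Section 4 states explicit criteria for symmetric $Q$ and logarithmic cooling, and Sections 5 and 6 prove them. Section 7 discusses the scope of the results.

## 2. Distribution of the Accepted Errors

We take $U$ nonconstant with $\min U=0$, and write

$$N=|\Sigma|,\qquad \gamma=\min_{j\notin S}U(j),\qquad \bar U=\max U,\qquad s_k=\sigma_k/T_k.$$

Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k,W_1,\dots,W_{k-1}$. The following is assumed throughout.

**Assumption A.** $Q$ is irreducible, $T_k$ and $\sigma_k$ are positive, $T_k\downarrow0$, and $s_k$ tends to zero and is nonincreasing from some index on.

A *jump* is a step with $Y_{k+1}\ne Y_k$. The joint law of the states and errors factors over time. Hence, given the entire path $Y$, the errors are independent. At a jump from $i$ to $j$ at time $k$, the variable $X=-W_k/T_k$ has conditional density proportional to

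$$\min\{1,e^{x-t}\}\exp(-x^2/2s_k^2),\qquad t=[U(j)-U(i)]/T_k. \tag{6}$$

Let $\chi_{ij}$ equal $1$, $1/2$, or $0$ according as $U(j)-U(i)$ is positive, zero, or negative. Let $P_k=[p_k(i,j)]$ be the transition matrix of $Y$ at time $k$.

**Lemma 2.1.** Fix $i\ne j$ with $q_{ij}>0$, and fix $\Theta<\infty$. As $k\to\infty$,

$$p_k(i,j)=(1+O(s_k))\,q_{ij}\exp\{-[U(j)-U(i)]^+/T_k\}. \tag{7}$$

Uniformly for $|\theta|\le\Theta$,

$$\log Ee^{\theta X}=s_k^2(\theta^2/2+\theta\tilde\chi),\qquad 0\le\tilde\chi\le1,\qquad \tilde\chi=\chi_{ij}+O(s_k(\chi_{ij}+T_k)). \tag{8}$$

Uniformly for $0\le\theta\le\Theta$ and $u\ge0$,

$$E\{e^{\theta(X-u)}\mid X\ge u\}=O(1). \tag{9}$$

**Proof.** Put $s=s_k$ and $J(t)=E\exp[-(t+sZ)^+]$, where $Z$ is standard normal with distribution function $\Phi$. Then $p_k(i,j)=q_{ij}J(t)$. Since $J(t)e^{t^+}$ lies between $Ee^{-s|Z|}$ and $Ee^{s|Z|}$, we get (7).

Completing the square gives

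$$Ee^{\theta X}=e^{\theta^2s^2/2}J(t-\theta s^2)/J(t).$$

Thus, the first equality in (8) holds with $\tilde\chi=-J'(t')/J(t')$, for some $t'=t+O(s^2)$. Moreover,

$$\frac{\tilde\chi}{1-\tilde\chi}=\frac{E\{e^{-(t'+sZ)};\ t'+sZ>0\}}{P\{t'+sZ\le0\}}=e^{-t'+s^2/2}\,\frac{\Phi(t'/s-s)}{\Phi(-t'/s)}.$$

If $t=0$, this ratio is $1+O(s)$. Otherwise, $|t'|$ is of order $1/T_k$. For large $k$, the ratio is then at least $\frac12\exp(t'^2/2s^2-t')$ if $t>0$, and at most $2\exp(-t'^2/2s^2)$ if $t<0$. In both cases, $\tilde\chi=\chi_{ij}+O(sT_k)$. This proves (8).

The density (6) is log-concave, so $P\{X\ge u+r\mid X\ge u\}$ is nonincreasing in $u$ for each $r\ge0$. Also, (6) gives $P\{X\ge0\}\ge1/2$. The left side of (9) is therefore at most $2Ee^{\theta X}$. □

## 3. Convergence in Probability of the Tracker

Define

$$w_k=\sigma_k^2/T_k,\qquad A_k=\sum_{l<k}w_l1_{\{Y_{l+1}\ne Y_l\}},\qquad R_{n,k}=M_k-\min_{n\le l\le k}M_l. \tag{10}$$

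**Lemma 3.1.** Let $\alpha=1/(3N)$ and $z=\alpha/T_n$. For large $n$ and $n\le l\le k$,

$$E\{e^{z(M_k-M_l)}\mid Y\}\le\exp\{1-z(A_k-A_l)/(6N)\}. \tag{11}$$

Consequently, for $u>0$,

$$P\Big\{\sup_{r\ge l}(M_r-M_l)\ge u\,\Big|\,Y\Big\}\le e^{1-\alpha u/T_n},\qquad P\{R_{n,k}\ge u\mid Y\}\le e^{1-\alpha u/T_n}. \tag{12}$$

**Proof.** Apply (8) to a jump at time $r\ge n$, with $\theta=-zT_r\in[-\alpha,0)$. The logarithm of $E\{e^{zW_r}\mid Y\}$ is at most $zw_r\alpha/2$. If the jump does not lower $U$, it is at most $zw_r(\alpha/2-1/3)$.

At most $N-1$ consecutive jumps can lower $U$, and $w_r=s_r^2T_r$ is nonincreasing for $r\ge n$. Hence, the sum of $w_r$ over the jumps in $[l,k)$ that do not lower $U$ is at least $(A_k-A_l)/N-w_l$. Since $zw_l\le1$, conditional independence gives (11).

Given $Y$, the variable $e^{z(M_k-M_l)}$ divided by its conditional mean is a martingale, both as $k$ increases and as $l$ decreases. That mean is at most $e$, so Doob's inequality gives (12). □

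In particular, $\sup_kM_k<\infty$ w.p.1. Also, the variables $R_{1,k}$ are tight, because $R_{1,k}\le R_{1,n}+R_{n,k}$.

**Theorem 3.1.** Suppose that Assumption A holds and $P\{Y_k\in S\}\to1$.

(i) If $A_\infty=\infty$ w.p.1, then (4) holds, and there are infinitely many records w.p.1.

(ii) Otherwise, with positive probability, $y_k$ is eventually constant and outside $S$. In particular, (4) fails.

**Proof.** (i) By (11), $M_k\to-\infty$ in probability. Hence, $\inf_kL_k=-\infty$ w.p.1, and there are infinitely many records. For fixed $n$, it also follows that $P\{R_{1,k}=R_{n,k}\}\to1$. By (12),

$$\limsup_{k\to\infty}P\{R_{1,k}\ge\gamma\}\le e^{1-\alpha\gamma/T_n},$$

and the right side tends to zero with $T_n$. Now suppose that $Y_k\in S$ and $R_{1,k}<\gamma$. Every $l\le k$ with $Y_l\notin S$ satisfies $L_l\ge\gamma+M_l>M_k=L_k$. Thus, $y_k\in S$, and (4) follows.

(ii) Taking $\theta=T_r$ in (8) gives $\log E\{e^{-W_r}\mid Y\}\le2w_r$ at late jumps. As in Lemma 3.1, for large $n$,

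$$P\Big\{\inf_{k\ge n}(M_k-M_n)\le-u\,\Big|\,Y\Big\}\le\exp\{2(A_\infty-A_n)-u\}.$$

So $\inf_kM_k>-\infty$ with positive probability. Put $m=2N+1$. There are then a state $i$ and a number $K$ such that

$$P\Big\{\inf_{k\ge m}(M_k-M_m)>-K\,\Big|\,Y_m=i\Big\}>0.$$

Every jump allowed by $Q$ has positive probability. Because of the noise, so does staying in place. Hence, some path of positive probability jumps into a state $x\notin S$, later jumps out of $x$, and is at $i$ at time $m$. Given this path, the errors at its jumps are independent and have positive densities.

Take the error on entering $x$ very negative, the error on leaving $x$ positive and much larger in size, and the other errors bounded. We see that, with positive probability, $Y_m=i$, $y_m=x$, and $M_m>K+\min_{l\le m}L_l$. By the Markov property and $L_k\ge M_k$, there is positive probability that no further record occurs. □

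**Remark 3.1.** Under Assumption A, the condition $\sum\sigma_k<\infty$ implies $A_\infty<\infty$. So the condition used in Ref. 1 to secure (3) rules out (4) and (5).

## 4. Tracking under Logarithmic Cooling

From now on, $Q$ is symmetric. An *edge* is an unordered pair $i\ne j$ with $q_{ij}>0$, and its *level* is $\max\{U(i),U(j)\}$. Let $h(i,j)$ be the minimum, over paths from $i$ to $j$, of the largest energy on the path. Let $g(j)$ be the lowest level of an edge at $j$, and put

$$H(j)=\min_{i\in S}h(i,j),\qquad d=\max_{i\in S,\ j\in\Sigma}[h(i,j)-U(j)].$$

The *critical depth* $d$ is the constant of Holley and Stroock (Ref. 10).

**Assumption B.** $Q$ is symmetric,

$$d<\liminf T_k\log k\le\limsup T_k\log k<\infty,$$

and $|1/T_{k+1}-1/T_k|+|\log(\sigma_{k+1}/\sigma_k)|=O(1/k)$.

Under Assumptions A and B, we have $\sum e^{-d/T_k}=\infty$, and no nonglobal local minimum has depth greater than $d$. By Hajek's theorem (Ref. 11), the noise-free chain converges in probability to $S$. Corollary 3.1 of Ref. 1 transfers this convergence to the noisy chain whenever $\sigma_k=o(T_k)$. Thus, $P\{Y_k\in S\}\to1$, and in particular $Y$ visits $S$ infinitely often w.p.1.

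A *basin* $B$ is a connected component of a set on which $H$ takes a given positive value, denoted by $H(B)$. The basins partition $\Sigma\setminus S$. Put

$$b(B)=H(B)-\min_{j\in B}g(j)\ge0.$$

On every edge, $U(j)\le H(j)\le\max\{H(i),U(j)\}$. Therefore,

$$\text{level of }\{i,j\}\le\max\{H(i),H(j)\},\quad\text{with equality if }H(i)\ne H(j). \tag{13}$$

For $x\notin S$, let $v(B,x)$ be the least total ascent $\sum_r[H(i_{r+1})-H(i_r)]^+$ of a path from $B$ to $x$ that avoids $S$. If there is no such path, put $v(B,x)=\infty$.

Suppose that $b(B)>0$. Call $f\ge0$ *admissible* if it vanishes off $B$ and $f_i=f_j$ on every edge of level less than $H(B)$. Summing over the edges of the indicated levels, put

$$\mathcal E_0(f)=\sum_{\text{level }H(B)}q_{ij}(f_i-f_j)^2,\qquad \mathcal N_0(f)=2\sum_{\text{level }H(B)-b(B)}q_{ij}f_if_j,$$

$$\lambda(B)=\min\{\mathcal E_0(f)/\mathcal N_0(f):\ f\text{ admissible},\ \mathcal N_0(f)>0\}. \tag{14}$$

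By (13), $1_B$ is admissible and $\mathcal N_0(1_B)>0$. Each state of $B$ is joined to $S$ by edges of level at most $H(B)$, so $\mathcal E_0(f)>0$ for admissible $f\ne0$. Hence, the minimum is attained, and $0<\lambda(B)<\infty$.

Let $\theta_k(B)$ be the positive root of

$$s_k^2\,\theta(1+\theta)=2\lambda(B)e^{-b(B)/T_k}. \tag{15}$$

If $b(B)=0$, put $\theta_k(B)=\infty$. Finally, define

$$r_k=\sum_B\sum_{x\notin S}\exp\{-[H(B)+v(B,x)+\theta_k(B)U(x)]/T_k\}. \tag{16}$$

The three terms in the exponent are the costs of reaching $B$, of traveling from $B$ to $x$, and of accumulating an error $-U(x)$ while in $B$.

**Theorem 4.1.** Suppose that Assumptions A and B hold.

(i) Property (4) holds iff

$$\sum_k\sum_{j\in\Sigma}\min\{e^{-H(j)/T_k},\ (\sigma_k^2/T_k)e^{-g(j)/T_k}\}=\infty. \tag{17}$$

(ii) Suppose that $\sum_kT_k^{-m}r_k<\infty$ for every $m$. Then there are finitely many false records w.p.1, (3) holds, and (5) is equivalent to (17). Moreover, the tracker computed from $L_k-\log k$ in place of $L_k$ satisfies (5), whether or not (17) holds.

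(iii) Suppose that $\sum_kT_kr_k=\infty$. Then there are infinitely many false records w.p.1. The probabilities in (3) and (5) are all zero.

The proof occupies Sections 5 and 6. We first apply the theorem to $T_k=c/\log(k+1)$. Define

$$a_-=\frac1{2c}\max_{H(B)\le c}b(B),\qquad a_+=\frac1{2c}\Big[c-\min_{H(j)\le c}g(j)\Big], \tag{18}$$

where an empty maximum is zero. Since $b(B)\le H(B)-\gamma$, we always have $a_-<1/2$.

**Corollary 4.1.** Let $Q$ be symmetric and irreducible, let $T_k=c/\log(k+1)$ with $c>d$, and let $\sigma_k=\kappa k^{-a}$ with $\kappa,a>0$. Then,

$$\text{(3) holds iff }a>a_-;\qquad \text{(4) holds iff }a\le a_+;\qquad \text{(5) holds iff }a_-<a\le a_+.$$

**Proof.** The series for $j$ in (17) diverges iff $H(j)\le c$ and $2a+g(j)/c\le1$. This settles (4).

If $a>a_-$, then $\theta_k(B)\to\infty$ whenever $H(B)\le c$. Every other basin contributes $O(k^{-H(B)/c})$ to $r_k$, so Theorem 4.1(ii) applies. If $a\le a_-$, a basin attaining the maximum in (18) has $\theta_k(B)=O(T_k^2)$. Taking $x\in B$ shows that $kr_k$ is bounded away from zero, so Theorem 4.1(iii) applies. □

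The transition at $a_-$ can be located more precisely. Call a basin *critical* if it attains the maximum in (18). For such a basin, put

$$\mu(B)=\max_{x\notin S}\frac{c-H(B)-v(B,x)}{U(x)}\ge0.$$

**Corollary 4.2.** Let $Q$ and $T_k$ be as in Corollary 4.1, suppose that $a_->0$, and let $\sigma_k=\kappa T_kk^{-a_-}$ with $\kappa>0$. Then (4) holds. Each of (3) and (5) holds iff $\kappa<\kappa_*$, where

$$\kappa_*^2=\min_{B\text{ critical}}\frac{2\lambda(B)}{\mu(B)(1+\mu(B))}\in(0,\infty]. \tag{19}$$

**Proof.** Let $B$ be critical, and let $j$ minimize $g$ on $B$. The term for $j$ in (17) is of order $k^{-H(B)/c}/\log k$, so (17) holds.

Noncritical basins are handled as in Corollary 4.1. For a critical basin, $\theta_k(B)=\theta+O(1/k)$, where $\theta(1+\theta)=2\lambda(B)/\kappa^2$. Its terms in (16) are of order $k^{-[H(B)+v(B,x)+\theta U(x)]/c}$. All these exponents exceed one iff $\theta>\mu(B)$. Thus, Theorem 4.1(ii) applies for $\kappa<\kappa_*$, and Theorem 4.1(iii) applies otherwise. □

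**Example 4.1.** Place four states on a line, with energies $0,3,2,1$ in this order. Let $q_{ij}=1/2$ for neighbors, and let $c=4$. Here $d=2$. The last three states form a basin with $H(B)=3$ and $b(B)=1$, so $a_-=1/8$ and $a_+=1/4$. The minimum in (14) is attained at $f=(0,1/2,1,1)$, which gives $\lambda(B)=1/4$. Since $\mu(B)=1$, we get $\kappa_*=1/2$.

## 5. Excursions from the Minimum Energy States

Assumptions A and B are in force in this section and the next. An *excursion* is the part of the path from a time at which it is in $S$ to the next such time. It may consist of a single step.

Fix $\delta\in(0,1/2)$ such that $e^{d/T_n}\le n^{1-2\delta}$ for large $n$. For a given large $n$, write

$$T=T_n,\qquad s=s_n,\qquad \epsilon=e^{-1/T},\qquad \eta=s+n^{-\delta},\qquad \ell_n=\lfloor n^{1-\delta}\rfloor.$$

Note that $T\asymp1/\log n$. The constants in $O$, $\lesssim$, and $\asymp$ do not depend on $n$ or on the starting time.

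The *frozen process* uses the given temperatures and variances up to time $n+\ell_n$ and keeps them constant afterward. Lemmas 2.1 and 3.1 apply to it unchanged. We write $E_{k,i}$ for its expectation from state $i$ at time $k\ge n$.

The *reference chain* is the noise-free chain at temperature $T$, with matrix $\bar P=[p(i,j)]$. By (7) and Assumption B, the frozen process satisfies

$$p_k(i,j)=(1+O(\eta))\,p(i,j),\qquad i\ne j,\quad k\ge n. \tag{20}$$

For $D\subsetneq\Sigma$, let $G_D=(I-\bar P_D)^{-1}$, where $\bar P_D$ is the restriction of $\bar P$ to $D$. The next lemma is in the spirit of the order estimates of Tsitsiklis (Ref. 12), but it retains the leading constant.

**Lemma 5.1.** Let $\tau$ be the exit time from $D$. Uniformly in $\phi\ge0$ and $i\in D$,

$$E_{k,i}\sum_{l=k}^{\tau-1}\phi(Y_l)=(1+O(\eta))\,G_D\phi(i).$$

**Proof.** Let $\mathcal P$ be the compact set of stochastic matrices obeying the bounds (20). For $P'\in\mathcal P$, put $u'=(I-P'_D)^{-1}\phi$. By the matrix-forest formula (see Ref. 13), each entry of $(I-P'_D)^{-1}$ is a ratio of polynomials in the off-diagonal entries of $P'$. These polynomials have nonnegative coefficients and degree at most $N$. Hence, $u'=(1+O(\eta))G_D\phi$.

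Choose $P^*\in\mathcal P$ whose vector $u^*$ has the largest sum of entries. Then $\phi+P'_Du^*\le u^*$ for every $P'\in\mathcal P$. Indeed, if this failed in some row, substituting that row into $P^*$ would increase the sum. Iterating the inequality along $P_k,P_{k+1},\dots$ bounds the expectation above by $u^*(i)$. The case $\phi=1$ shows that $\tau<\infty$ w.p.1. A matrix with the smallest sum now gives the lower bound in the same way. □

The probability of leaving $D$ at $j$ is $E_{k,i}\sum_{l=k}^{\tau-1}p_l(Y_l,j)$. So exit probabilities also agree with those of the reference chain up to a factor $1+O(\eta)$.

**Lemma 5.2.** The frozen process has the following properties.

(a) For $i\in S$, the mean time to hit $i$ from any state is $O(\epsilon^{-d})$, and the mean return time to $i$ is $O(1)$.

(b) An excursion visits a given $j\notin S$ with probability $\lesssim\epsilon^{H(j)}$. From a suitable state $i(j)\in S$, independent of $n$, this probability is $\asymp\epsilon^{H(j)}$.

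(c) From any state of a basin $B$, the probability of hitting $x\notin S$ before $S$ is $\gtrsim\epsilon^{v(B,x)}$. The probability that the first state outside $B$ is $j'$ is $\lesssim\epsilon^{[H(j')-H(B)]^+}$.

(d) After a jump out of $j\notin S$, the probability of hitting $S$ before returning to $j$ is $\asymp\epsilon^{H(j)-g(j)}$.

**Proof.** By Lemma 5.1 and (20), it suffices to treat the reference chain. It is reversible with respect to $\pi_i=\epsilon^{U(i)}$, with conductances

$$\omega_{ij}=q_{ij}\epsilon^{\max\{U(i),U(j)\}},\quad i\ne j,\qquad \omega_{ii}=0.$$

We use the standard network identities (Ref. 14, Chapter 2). For $j\notin D$, let $\operatorname{cap}(j,D)$ be the effective conductance. Then $\operatorname{cap}(j,D)/\pi_j$ is the probability of reaching $D$ from $j$ before returning to $j$. From any state, the mean time spent at $j$ before hitting $D$ is at most $\pi_j/\operatorname{cap}(j,D)$.

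Let $h=\min_{i\in D}h(i,j)$. Then $\operatorname{cap}(j,D)\asymp\epsilon^h$. The lower bound comes from one optimal path. The upper bound comes from the cut around the states reachable from $j$ by edges of level less than $h$.

Summing the mean occupation times gives the first part of (a), and Kac's formula gives the second. The probability in (d) is $\operatorname{cap}(j,S)/\sum_{j'}\omega_{jj'}$, which has the stated order. By reversibility, the probabilities in (b), summed over the starting states in $S$, equal $\operatorname{cap}(j,S)$. The probability of leaving $B$ by a given edge from $j$ to $j'$ is at most $\omega_{jj'}/\operatorname{cap}(j,S)$. Together with (13), this gives the second part of (c).

It remains to prove the lower bounds in (b) and (c). For neighbors $j,j'\notin D$, decomposing the path at its returns to $j$ gives

$$P_j\{\text{hit }j'\text{ before }D\}\ge\frac{\omega_{jj'}}{\omega_{jj'}+\operatorname{cap}(j,D)}. \tag{21}$$

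For $D=S$, the right side is $\gtrsim\epsilon^{[H(j')-H(j)]^+}$, by (13). Multiplying along a path proves the first part of (c).

For (b), multiply in the same way along a path from $S$ to $j$ on which $H$ is nondecreasing, making its first step out of $S$ directly. Such a path exists by induction on $H(j)$. Indeed, an optimal path has $H\le H(j)$ throughout, and we may replace its initial part up to its last state with $H<H(j)$. □

By (a) and repeated use of Markov's inequality,

$$P\{\text{the excursion starting at }n\text{ lasts more than }\ell_n\text{ steps}\mid Y_n=i\}=o(n^{-2}). \tag{22}$$

Hence, the laws of this excursion for the original and frozen processes differ by $o(n^{-2})$ in total variation.

**Lemma 5.3.** Let $i\in S$, and let $t_k>0$ satisfy $t_k\asymp t_n$ for $n\le k\le n+\ell_n$. There is $c_0>0$ such that, for large $n$ and all $m\ge2n$, the original process satisfies

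$$\sum_{k=n}^mt_kP\{Y_k=i\mid\mathcal F_n\}\ge c_0\sum_{k=n}^mt_k.$$

**Proof.** Let $u_k(j)$ be the mean time that the frozen process needs to hit $i$ from $j$ at time $k$. The conditional mean increment of $u_k(Y_k)$ is $-1$ when $Y_k\ne i$. By Lemma 5.2(a), it is at most a constant $C$ when $Y_k=i$. Summing over $\ell$ steps, where $\ell_n/3\le\ell\le\ell_n$, gives

$$(C+1)\sum_{k=n}^{n+\ell-1}P\{Y_k=i\mid\mathcal F_n\}\ge\ell-O(\epsilon^{-d})\ge\ell/2.$$

The two processes agree during these steps. Now cut $[n,m]$ into windows of this kind, and use the fact that $t_k$ varies by a bounded factor on each. □

**Proof of Theorem 4.1(i).** By Theorem 3.1, we must show that $A_\infty=\infty$ w.p.1 iff (17) holds. Let $t_k(j)$ be the summand in (17). Let $\xi_n$ be the increment of $A$ over an excursion starting at time $n$, and put

$$\zeta_n(i)=E\{\min(\xi_n,1)\mid Y_n=i\},\qquad i\in S.$$

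A series of adapted $[0,1]$-valued variables and the series of their conditional means given the past converge or diverge together w.p.1 (Ref. 15). Applied to the successive excursions, this shows that, w.p.1,

$$A_\infty=\infty\quad\text{iff}\quad\sum_k\zeta_k(Y_k)1_{\{Y_k\in S\}}=\infty. \tag{23}$$

For the frozen process, let $\nu_j$ count the jumps out of $j$ in the excursion. Then

$$\min(\xi_n,1)\asymp\sum_j\min(w_n\nu_j,1).$$

For $j\in S$, put $i(j)=j$. Here $\nu_j=0$ unless the excursion starts at $j$. In that case, $\nu_j=1$ with probability $\asymp\epsilon^{g(j)}$, and $\nu_j=0$ otherwise.

For $j\notin S$, condition on a visit to $j$. By Lemma 5.2(d), $\nu_j$ lies stochastically between two geometric variables with means $\asymp\epsilon^{g(j)-H(j)}$. The conditional mean of $\min(w_n\nu_j,1)$ is therefore $\asymp\min(w_n\epsilon^{g(j)-H(j)},1)$. Using Lemma 5.2(b) and (22), we obtain, for some $C$,

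$$\zeta_n(i)\le C\sum_jt_n(j)+n^{-2},\qquad \zeta_n(i(j))\ge t_n(j)/C-n^{-2}. \tag{24}$$

If (17) fails, then (23) and (24) give $A_\infty<\infty$ w.p.1. Suppose instead that $\sum_kt_k(j)=\infty$ for some $j$, and write $t_k=t_k(j)$. The variable

$$Z_{n,m}=\sum_{k=n}^mt_k1_{\{Y_k=i(j)\}}$$

is at most $\sum_{k=n}^mt_k$. By Lemma 5.3, it is at least $(c_0/2)\sum_{k=n}^mt_k$ with conditional probability at least $c_0/2$. Letting $m\to\infty$ gives $P\{Z_{1,\infty}=\infty\mid\mathcal F_n\}\ge c_0/2$ for all large $n$. By Lévy's zero-one law, $Z_{1,\infty}=\infty$ w.p.1. Now apply (23) and (24). □

## 6. False Records

Fix $\Theta\ge1$ such that $\epsilon^{\Theta\gamma}\le n^{-3}$ for large $n$. Put

$$\hat\theta_n(B)=\min\{\theta_n(B),\Theta\},\qquad \hat r_n(B,x)=\epsilon^{H(B)+v(B,x)+\hat\theta_n(B)U(x)}.$$

Thus, $\hat r_n(B,x)$ is at least the corresponding term of $r_n$ and exceeds it by at most $n^{-3}$. Let $2\beta$ be the smallest gap between distinct values of $U$.

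We first estimate how far $M$ falls during a stay in one basin. The method is the exponential martingale argument of ruin theory (Ref. 16). The transition probabilities vary with time and are not reversible, and these perturbations can be much larger than the rate of escape from the basin. For this reason, we build the martingale from Lemma 5.1.

**Proposition 6.1.** Start the frozen process in a basin $B$ at time $k\ge n$. Let $\tau$ be the exit time from $B$, and let

$$F=\max_{k\le l<\tau}(M_k-M_l).$$

Uniformly for $0\le u\le2\bar U$,

$$P\{F\ge u\}\lesssim\epsilon^{\hat\theta_n(B)u}.$$

If $\theta_n(B)\le\Theta$, the two sides are of the same order.

**Proof.** If $B$ is a single state, then $F=0$ and $b(B)=0$, so the assertion is trivial. Assume that $|B|\ge2$, and write $\theta_n$ and $\hat\theta$ for $\theta_n(B)$ and $\hat\theta_n(B)$.

For $T\le\theta\le\Theta+1$, put $\psi_{ij}=\theta^2/2+\theta\chi_{ij}$. Define matrices on $B$, with zero diagonals, by

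$$\Psi(i,j)=s^2\psi_{ij}\,p(i,j),\qquad \Psi_l(i,j)=E_{l,i}\{e^{-\theta W_l/T}-1;\ Y_{l+1}=j\}.$$

Apply (8) with parameter $\theta T_l/T$. Since $\theta(\chi_{ij}+T)\le2\psi_{ij}$, we get $\Psi_l=(1+O(\eta))\Psi$ entrywise.

The matrix $G_B\Psi$ is positive. Let $\varrho$ be its Perron eigenvalue, and let $\varphi$ be a positive eigenvector with maximum one, extended by zero off $B$. On $B$,

$$(I-\bar P_B)\varphi=\varrho^{-1}\Psi\varphi\ge0. \tag{25}$$

So $\varphi$ is superharmonic there. For neighbors in $B$ and $D=\Sigma\setminus B$, the right side of (21) is bounded away from zero, by (13). Since $B$ is connected, $\varphi\asymp1$ on $B$.

Define $f_l=0$ off $B$ and

$$f_l(i)=E_{l,i}\sum_{r=l}^{\tau-1}(\Psi_r\varphi)(Y_r),\qquad i\in B.$$

By Lemma 5.1 and the Markov property, on $B$,

$$f_l=(1+O(\eta))\varrho\varphi,\qquad f_l=P_lf_{l+1}+\Psi_l\varphi. \tag{26}$$

Put

$$V_l=e^{\theta(M_k-M_l)/T}f_l(Y_l)1_{\{l<\tau\}}.$$

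On $\{l<\tau\}$, (26) gives

$$E\{V_{l+1}-V_l\mid\mathcal F_l\}=e^{\theta(M_k-M_l)/T}\,[\Psi_l(f_{l+1}-\varphi)](Y_l).$$

Hence, $V$ is a supermartingale if $f_l\le\varphi$ for all $l$, and a submartingale if $f_l\ge\varphi$ for all $l$. To decide between these cases, we need the value of $\varrho$.

**Claim 6.1.** If $b(B)=0$, then $\varrho=O(s^2)$. If $b(B)>0$, then

$$\varrho=(1+O(\epsilon^\beta))\,\frac{\theta(1+\theta)}{\theta_n(1+\theta_n)}. \tag{27}$$

Assume the claim for now. When $b(B)>0$, (15) gives $\hat\theta s\lesssim\epsilon^{b(B)/2}=o(T)$. Since $\hat\theta\le\Theta$, the relative errors in (26) and (27) satisfy

$$\eta+\epsilon^\beta=o(\min\{1,T/\hat\theta\}). \tag{28}$$

The upper bound is trivial if $\hat\theta\le2T$. Otherwise, take $\theta=\hat\theta-T$. When $b(B)>0$, the fraction in (27) is at most $1-T/\hat\theta$, so (26) and (28) give $f_l\le\varphi$. When $b(B)=0$, the same inequality follows from $\varrho=O(s^2)$. Since $f_l\asymp\varrho$ on $B$, the maximal inequality for $V$ gives

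$$P\{F\ge u\}\lesssim\epsilon^{\theta u}=e^u\epsilon^{\hat\theta u}.$$

For the lower bound, let $\theta_n\le\Theta$ and $u>0$, and take $\theta=\hat\theta+T$. The fraction in (27) is at least $1+T/\hat\theta$, so $V$ is a submartingale. Let $\tau'$ be the first $l$ with $M_k-M_l\ge u$. Before $\tau'$, the process $V$ is bounded, and it vanishes from the finite time $\tau$ on. Optional stopping therefore gives

$$\varrho\lesssim E\{V_{\tau'};\ \tau'<\tau\}\lesssim\varrho\,\epsilon^{-\theta u}P\{\tau'<\tau\}.$$

In the last step, the overshoot is bounded by (9), conditionally on the past and on the jump made. Thus, $P\{F\ge u\}\gtrsim e^{-u}\epsilon^{\hat\theta u}$, as required.

**Proof of Claim 6.1.** If $b(B)=0$, then $g(j)=H(j)$ on $B$. By the computation for Lemma 5.2(d), the reference chain makes $O(1)$ jumps on average before leaving $B$. So the row sums of $G_B\Psi$ are $O(s^2)$.

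Let $b=b(B)>0$ and $h=H(B)$. For $f\ge0$ vanishing off $B$, put

$$\mathcal E(f)=\sum_{\text{edges}}\omega_{ij}(f_i-f_j)^2,\qquad \mathcal N(f)=2\sum_{\text{edges}}\omega_{ij}f_if_j.$$

Let $\Lambda$ be the minimum of $\mathcal E(f)/\mathcal N(f)$. With $t=s^2/\varrho$, equation (25) reads

$$\varphi_i\sum_j\omega_{ij}=\sum_j\omega_{ij}(1+t\psi_{ij})\varphi_j,\qquad i\in B. \tag{29}$$

Note that $\psi_{ij}+\psi_{ji}=\theta(1+\theta)$, and put $z=t\theta(1+\theta)/2$. Multiplying (29) by $\varphi_i$ and summing gives $\mathcal E(\varphi)=z\mathcal N(\varphi)$.

Next, multiply (29) by $f_i^2/\varphi_i$, sum, and apply the arithmetic-geometric mean inequality on each edge inside $B$. Since $(1+t\psi_{ij})(1+t\psi_{ji})\ge1+2z$, we get

$$\mathcal E(f)+\mathcal N(f)\ge\sqrt{1+2z}\,\mathcal N(f).$$

Together, these relations give $\Lambda\le z\le\Lambda+\Lambda^2/2$. In view of (15), it remains to show that

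$$\Lambda=(1+O(\epsilon^\beta))\lambda(B)\epsilon^b. \tag{30}$$

For $0\le f\le1$ vanishing off $B$,

$$\mathcal N(f)=\epsilon^{h-b}[\mathcal N_0(f)+O(\epsilon^{2\beta})],\qquad \mathcal E(f)\ge\epsilon^h\mathcal E_0(f).$$

If $f$ is admissible, then also $\mathcal E(f)=\epsilon^h[\mathcal E_0(f)+O(\epsilon^{2\beta})]$. A minimizer in (14) thus gives the upper bound in (30).

Conversely, let $f$ attain $\Lambda$, with $\max f=1$. Then $\mathcal E(f)=\Lambda\mathcal N(f)=O(\epsilon^h)$. So $f_i-f_j=O(\epsilon^\beta)$ on the edges of level less than $h$. Replace $f$ by its maximum on each connected component formed by these edges. The result $\tilde f$ is admissible, has maximum one, and is within $O(\epsilon^\beta)$ of $f$. By compactness, $\mathcal E_0(\tilde f)$ is bounded away from zero. Hence,

$$\Lambda\ge\epsilon^b\,\frac{\mathcal E_0(\tilde f)-O(\epsilon^\beta)}{\mathcal E_0(\tilde f)/\lambda(B)+O(\epsilon^\beta)}=(1-O(\epsilon^\beta))\lambda(B)\epsilon^b.$$

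This proves (30), the claim, and the proposition. □

We now consider a whole excursion of the original process. For $i\in S$ and real $K$, let $\Gamma_n(i,K)$ be the probability, given $Y_n=i$, that

$$L_k<L_n-KT_n\quad\text{for some }k>n\text{ strictly before the next visit to }S. \tag{31}$$

**Proposition 6.2.** For each fixed $K$, there are constants $C$ and $m_0$ such that, for large $n$,

$$\Gamma_n(i,K)\le CT_n^{-m_0}r_n+n^{-2},\qquad i\in S. \tag{32}$$

Moreover, if $j\in B$ and $v(B,x)<\infty$, then

$$\Gamma_n(i(j),K)\ge\hat r_n(B,x)/C-n^{-2}. \tag{33}$$

**Proof.** By (22), we may work with the frozen process.

Suppose that the excursion passes successively through basins $B_1,\dots,B_m$, and that (31) occurs at a state $x$ during the stay in $B_m$. Let $F_r$ be the fall of $M$ during the $r$th stay, as in Proposition 6.1, truncated at $2\bar U$. Let $F'_r$ be the negative part of the error at the jump that begins this stay. For large $n$, we must have

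$$\sum_{r=1}^m(F_r+F'_r)\ge U(x)+KT.$$

Put $\theta=\min_r\hat\theta_n(B_r)$. By (8), the conditional mean of $\epsilon^{-\theta F'_r}$, given the past and the jump, is $O(1)$. Next, apply the strong Markov property at the time when the fall in $B_r$ first reaches $u$. Conditionally on the history up to entry into $B_r$, Proposition 6.1 and Lemma 5.2(c) give

$$P\{F_r\ge u,\ \text{exit into }B_{r+1}\}\lesssim\epsilon^{\theta u+[H(B_{r+1})-H(B_r)]^+}.$$

Integrating over $0\le u\le2\bar U$, we get

$$E\{\epsilon^{-\theta F_r};\ \text{exit into }B_{r+1}\}\lesssim T^{-1}\epsilon^{[H(B_{r+1})-H(B_r)]^+}.$$

For the last stay, the mean of $\epsilon^{-\theta F_m}$ is $O(1/T)$. The first step enters $B_1$ with probability $\lesssim\epsilon^{H(B_1)}$, by (13). By Markov's inequality, this itinerary and this $x$ contribute at most

$$(C/T)^m\epsilon^{y+\theta U(x)}, \tag{34}$$

where $y$ is the total ascent of $H$ along $S,B_1,\dots,B_m$.

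For every $r$, we have $y\ge H(B_r)+v(B_r,x)$. Choosing $r$ with $\hat\theta_n(B_r)=\theta$ bounds (34) by $(C/T)^m(r_n+n^{-3})$. Also, adjacent basins have different heights, so $y\ge2\beta\lfloor m/N\rfloor$. There are at most $N^{m+1}$ choices of the itinerary and $x$, and $\epsilon$ is at most a fixed negative power of $n$. Thus, the terms with $m>m_0$ total $o(n^{-2})$ if $m_0$ is large enough. This proves (32).

If $\theta_n(B)>\Theta$, then (33) is trivial. Otherwise, choose $K_0$ with $e^{1-\alpha K_0}\le1/2$, and consider three successive stages.

1. The excursion reaches $j$, while $M$ rises by less than $K_0T$.
2. Before the chain leaves $B$, $M$ falls by at least $U(x)+(|K|+2K_0+1)T$.
3. The chain then reaches $x$ before $S$, while $M$ rises by less than $K_0T$.

The bound (12) holds conditionally on the path. So each restriction on the rise of $M$ costs at most a factor of two. By Lemma 5.2 and Proposition 6.1, the stages have conditional probabilities $\gtrsim\epsilon^{H(B)}$, $\gtrsim\epsilon^{\hat\theta_n(B)U(x)}$, and $\gtrsim\epsilon^{v(B,x)}$, respectively. Together, they imply (31). □

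**Proof of Theorem 4.1(ii).** By (32),

$$\sum_n\max_{i\in S}\Gamma_n(i,-1)<\infty.$$

Hence, w.p.1, only finitely many excursions satisfy (31) with $K=-1$. Every false record after the first visit to $S$ lies in such an excursion, so there are finitely many false records. The same reasoning for the restarted tracker gives

$$P\{y_{n,k}\in S,\ \forall k\ge n\}\ge P\{Y_n\in S\}-\sum_{k\ge n}\max_{i\in S}\Gamma_k(i,-1),$$

which proves (3).

If (17) holds, then there are infinitely many records w.p.1, by part (i) and Theorem 3.1. This gives (5). Conversely, (5) implies (4), and hence (17).

Finally, $L_k-\log k\to-\infty$ w.p.1, because $\sup_kM_k<\infty$. So this sequence has infinitely many records. By (22) and the first paragraph, w.p.1, every excursion starting at a sufficiently large time $n$ lasts at most $\ell_n$ steps and has $L_k\ge L_n+T_n$ while outside $S$. During it, $\log(k/n)\le n^{-\delta}<T_n$. Thus, it contains no false record of $L_k-\log k$. □

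**Proof of Theorem 4.1(iii).** Choose $B$ and $x$ such that $t_k=\hat r_k(B,x)$ satisfies $\sum T_kt_k=\infty$. Since $T_k\lesssim1/\log k$, the sums

$$z_n=\sum_{k=n}^{n^2}t_k$$

are unbounded. Let $n\to\infty$ along a sequence on which $z_n\to\infty$.

By Assumption B and (15), $\log t_k$ varies by $O(m^{-\delta}\log m)$ on $[m,m+\ell_m]$. So Lemma 5.3 applies, with the state $i=i(j)$ of (33). Choose $K>0$ with $e^{1-\alpha K}\le c_0/2$, and put

$$Z=\sum_{k=n}^{n^2}t_k1_{\{Y_k=i,\ R_{n,k}\le KT_n\}}.$$

By Lemma 5.3 and (12), $E\{Z\mid\mathcal F_n\}\ge c_0z_n/2$. Since $Z\le z_n$,

$$P\{Z\ge c_0z_n/4\mid\mathcal F_n\}\ge c_0/4. \tag{35}$$

Choose $K'$, independent of $n$, such that $K'T_k\ge KT_n$ for $n\le k\le n^2$. Call an excursion starting at such a time $k$ *marked* if $Y_k=i$, $R_{n,k}\le KT_n$, and the event defining $\Gamma_k(i,K')$ occurs. Let $\nu$ be the number of marked excursions. Let $\Pi$ be the sum, over the excursions, of the conditional probability of being marked, given the history at the start. By (33), $\Pi\ge Z/C-1$.

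An indicator $I$ with mean $p$ satisfies $E2^{-I}\le e^{-p/2}$. Applying this to the successive excursions gives $E\{2^{-\nu}e^{\Pi/2}\mid\mathcal F_n\}\le1$. Together with (35), this shows that, for large $n$ in our sequence,

$$P\{\nu\ge\sqrt{z_n}\mid\mathcal F_n\}\ge c_0/8. \tag{36}$$

A marked excursion starting at $k$ contains a time $k'$ with $Y_{k'}\notin S$ and

$$\gamma+M_{k'}\le L_{k'}<\min_{n\le l\le k}M_l.$$

Thus, each marked excursion lowers the minimum of $M$ since time $n$ by more than $\gamma$. Suppose that $\nu\ge1+R_{1,n}/\gamma$. At the start $k$ of the last marked excursion, this minimum then equals $\min_{l\le k}M_l$, which is at most $\min_{l\le k}L_l$. Hence, there is a record in $(k,k']$, and it is false.

Let $\Omega_m$ be the event that a false record occurs after time $m$. The variables $R_{1,n}$ are tight and $\mathcal F_n$-measurable. So (36) shows that $P\{\Omega_m\mid\mathcal F_n\}\ge c_0/8$ with probability tending to one along our sequence. By Lévy's zero-one law, $P\{\Omega_m\}=1$ for every $m$.

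A false record after time $n$ is also a false record of the tracker restarted at $n$. This gives the last assertion. □

## 7. Conclusions

The downward bias of the accepted errors allows the tracker to discard an early mistake. Under Assumption A, and provided that the chain converges, this happens exactly when the sum of $\sigma_k^2/T_k$ over the jumps diverges. For symmetric proposals and $T_k=c/\log(k+1)$ with $c>d$, we have determined all the power-law noise schedules for which each of (3), (4), and (5) holds.

In that setting, suppose that the variance is reduced by averaging independent measurements. A power law with $\sum\sigma_k<\infty$ requires more than order $k^2$ measurements at step $k$. By Corollary 4.1, order $k$ measurements always suffice for (3). By Theorem 4.1(ii), they also suffice for almost sure convergence without a restart, if $\log k$ is subtracted from the running sum.

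For general schedules satisfying Assumptions A and B, parts (ii) and (iii) of Theorem 4.1 are separated by powers of $\log k$, and we have not closed this gap. It does not affect Corollaries 4.1 and 4.2. We have also not treated non-Gaussian errors, or false records when $Q$ is not symmetric or $c\le d$.
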